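# A completeness test for finite countermodels in safety verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which rewriting systems every true regular safety property can be proved by a finite countermodel. We consider finite linear term-rewriting systems without erasing or collapsing rules, and attach to each a sequence of test problems. If one test has a finite countermodel, then so does every true regular safety property of the system, and of every *refinement* obtained by attaching finite data to its symbols.

For string-rewriting systems with non-empty sides we prove the converse. This characterizes the string systems on all of whose refinements the method is complete, and shows that a finite model finder semi-decides this property. The test is passed by a syntactic class that includes systems preserving regularity in neither direction.

## 1 Introduction

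Safety of infinite-state systems is undecidable, so every automated method fails on some safe systems, and one would like to know on which. We study this question for the finite countermodel method (FCM). It axiomatizes reachability in first-order logic and searches for a finite model in which no unsafe state is reachable.

The method arose in the analysis of security protocols [10, 19]. Lisitsa proved it complete for lossy channel systems [13]. He then applied it to term-rewriting systems and compared it with tree automata completion [14]. That comparison concerns a single instance for which a suitable automaton is assumed to exist. He also noted a drawback: a countermodel found for one property cannot be reused for another.

The usual way to guarantee that a suitable automaton exists is to show that the system, or its inverse, preserves regular languages. Two string-rewriting systems show that this is not where the boundary lies:
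$$\mathcal R_1=\{s\to asb,\ btc\to t\},\qquad \mathcal R_2=\{s\to asb,\ s\to t,\ atb\to t\}.$$
In $\mathcal R_2$ no word of $a^+t$ is reachable from $s$, but FCM cannot prove it. A regular set containing all words $a^ntb^n$ contains some $a^{n+p}tb^n$ with $p>0$, and this word rewrites to $a^pt$. In $\mathcal R_1$ neither the descendants of $s$ nor the ancestors of $t$ form a regular set. Nevertheless, as we shall see, FCM proves all its true regular safety properties.

Syntactic classes such as the ground, monadic or deleting systems are closed under attaching finite data to symbols. We therefore call FCM *hereditarily complete* for a system if it is complete for all such refinements of it. To a system $\mathcal R$ we attach safety problems $T_k(\mathcal R)$, $k\ge1$, which say that no point of a derivation is far from both its beginning and its end. We prove the following.

- Let $\mathcal R$ be a finite linear system without erasing or collapsing rules. If some $T_k(\mathcal R)$ has a finite countermodel, then FCM is hereditarily complete for $\mathcal R$ (Theorem 1). Thus one successful run of a model finder turns FCM into a decision procedure for all regular safety properties of all refinements.
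- For string systems with non-empty sides the condition is also necessary (Theorem 2). If derivations are unboundedly deep, FCM already fails to prove one explicit conservation law.

Section 4 gives a syntactic class that passes the test. We do not prove the converse for terms, and we do not treat non-linear rules.

## 2 Preliminaries

### 2.1 Term-rewriting systems and tree automata

Signatures and rewriting systems are finite, and all sets of terms consist of ground terms. A system is *conservative* if no side of a rule is a variable and each variable of a rule occurs exactly once on each side. **All systems below are conservative.** The inverse of such a system is again conservative.

In a *string system* the signature consists of unary symbols and constants, and only unary symbols occur in rules. We write its terms as words and omit the final constant. Its rules have non-empty sides.

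An occurrence of an $n$-ary symbol at position $p$ is *incident* with the $n+1$ positions $p,p1,\dots,pn$. The *boundary positions* of a side of a rule are its root and its variable positions, and its other positions are *inner*. The boundary positions of the two sides correspond to each other. A rewriting step destroys the inner positions of the left side and creates those of the right side. All other positions *survive*, possibly at a new address.

**Definition 1.** A system $\mathcal R'$ over $\mathcal F'$ is a *refinement* of $\mathcal R$ over $\mathcal F$ if some arity-preserving map $\mathcal F'\to\mathcal F$ sends every rule of $\mathcal R'$ to a rule of $\mathcal R$.

A set of terms is *regular* if a finite tree automaton recognizes it, or equivalently if its syntactic congruence has finite index. An *abstraction* is an equivalence $\equiv$ with finitely many classes, all regular. It *respects* a set that is a union of classes. An *$\equiv$-derivation* is a sequence of rewriting steps and *jumps*, where a jump replaces the current term by an equivalent one.

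### 2.2 Plane graphs

Section 3.4 uses three facts about treewidth.

- **(G1)** If a graph has a family of pairwise intersecting connected vertex sets that cannot all be met by fewer than $w$ vertices, then its treewidth is at least $w-1$ [20].
- **(G2)** The treewidths of a connected plane graph and its dual differ by at most one [3].
- **(G3)** For each $n$, every graph of sufficiently large treewidth contains a subdivision of the $n\times n$ wall [18].

## 3 Safety via finite countermodels

### 3.1 Basic verification problem

**Problem 1.** *Given:* a system $\mathcal R$ and tree automata for sets $I$ and $U$. *Question:* is the instance $(I,\mathcal R,U)$ *safe*, that is, is no term of $U$ reachable from a term of $I$?

We use the translation of [15, Sect. 5.2]. The set $\Phi$ consists of the universal closures of:

- $R(l,r)$ for each rule $l\to r$;
- reflexivity and transitivity of $R$, and monotonicity of every symbol in every argument with respect to $R$;
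- $P_{q_1}(x_1)\land\dots\land P_{q_n}(x_n)\to P_q(f(x_1,\dots,x_n))$ for each transition $f(q_1,\dots,q_n)\to q$ of either automaton.

Let $\psi$ be $\exists x\exists y\bigvee_{q,q'}P_q(x)\land R(x,y)\land P_{q'}(y)$, where $q$ and $q'$ range over the final states for $I$ and $U$. A *finite countermodel* for the instance is a finite model of $\Phi\land\neg\psi$. An *invariant* is a set of terms that contains $I$, is closed under rewriting, and is disjoint from $U$.

The next equivalence is essentially known [12, 14].

**Proposition 1.** The following are equivalent:

- (a) the instance has a finite countermodel;
- (b) it has a regular invariant;
- (c) for some abstraction $\equiv$ there is no $\equiv$-derivation from $I$ to $U$.

*Proof.* Given a finite countermodel, take the terms $t$ for which $R(t_0,t)$ holds in it for some $t_0\in I$. They form an invariant. It is regular because membership depends only on the value of $t$.

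A regular invariant and its complement form an abstraction as in (c).

Given (c), refine $\equiv$ to a congruence of finite index that respects the language of every automaton state. In the quotient algebra, interpret $P_q$ by the language of $q$ and $R$ by $\equiv$-derivability. This is a countermodel. ∎

*Note 1.* We depart from [14] in two ways. Theorem 1 there assumes only a regular superset of the reachable terms avoiding $U$. Closure under rewriting must be added, as $\mathcal R_2$ shows. Also, [14] uses $R$ for automaton transitions too, which makes $\psi$ derivable for the safe instance $(\{a\},\{c\to a,c\to b\},\{b\})$.

**Definition 2.** FCM is *complete* for $\mathcal R$ if every safe instance $(I,\mathcal R,U)$ has a finite countermodel. It is *hereditarily complete* for $\mathcal R$ if it is complete for every refinement of $\mathcal R$.

### 3.2 The test

Suppose that some symbols of a system $\mathcal S$ are declared *neutral* and some rules are declared *alarms*. A term is neutral if all its symbols are. The *alarm instance* of $\mathcal S$ is the following instance of Problem 1 over a refinement of $\mathcal S$.

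Every symbol gets an optional flag. Left sides are flagged in all possible ways. If the left side contains a flag or the rule is an alarm, all symbols on the right side are flagged. Otherwise none is. The set $I$ consists of the neutral terms without flags, and $U$ of the neutral terms with at least one flag.

Flags never all disappear. So this instance is safe exactly when no derivation between neutral terms uses an alarm.

**Lemma 1.** The alarm instance has a finite countermodel if and only if, for some abstraction $\equiv$ of the terms of $\mathcal S$, no $\equiv$-derivation between neutral terms uses an alarm.

*Proof.* Let $J$ be a regular invariant. Let $J^0$ consist of the terms that have some flagging in $J$, and $J^1$ of those that have such a flagging with at least one flag. Both sets are regular and closed under $\mathcal S$, and alarms lead from $J^0$ into $J^1$. All neutral terms lie in $J^0\setminus J^1$. Take an abstraction respecting both sets.

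Conversely, call two flagged terms equivalent if their underlying terms are equivalent and both or neither contain a flag. Then apply Proposition 1. ∎

Assign natural numbers, called *heights*, to the positions of a term. The assignment is *balanced* if, at each occurrence, every incident height exceeds the maximum of the other incident heights by at most one. Here $\max\emptyset=0$. For a unary symbol this says that its two heights differ by at most one.

In a derivation, identify each position with those into which it survives, and call the resulting classes *faces*. A face is *outer* if it is present in the first or the last term.

**Definition 3.** Consider the assignments of heights to the faces of a derivation that vanish on outer faces and are balanced in every term. The *depth* of the derivation is the largest value that any of them takes.

**Definition 4.** Let $k\ge1$. The system $H_k(\mathcal R)$ has a symbol $(f;h_0,\dots,h_n)$ for every $n$-ary symbol $f$ and every balanced choice of incident heights in $\{0,\dots,k\}$. Its rules arise from those of $\mathcal R$ by all balanced assignments of such heights to the two sides that agree on corresponding boundary positions. A symbol is neutral if all its heights are $0$. A rule is an alarm if $k$ occurs on its right side. The *test* $T_k(\mathcal R)$ is the alarm instance of $H_k(\mathcal R)$.

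A derivation of $H_k(\mathcal R)$ between neutral terms is a derivation of $\mathcal R$ with an assignment as in Definition 3 that is bounded by $k$. Truncating heights at $k$ preserves balance. Hence $T_k(\mathcal R)$ is safe exactly when all derivations of $\mathcal R$ have depth less than $k$.

### 3.3 Hereditary completeness

**Theorem 1.** Let $\mathcal R$ be a conservative term-rewriting system. If $T_k(\mathcal R)$ has a finite countermodel for some $k$, then FCM is hereditarily complete for $\mathcal R$.

The proof starts with an arbitrary invariant and alternately shrinks and enlarges it. Each change makes it finite-state at more positions. Labels record which positions have been dealt with, and the test shows that no position is left over.

Fix a finite set of *labels*. A *labelled term* has the form $X(s)$, where $X$ is a label and the *body* $s$ is $f(t_1,\dots,t_n)$ with labelled terms $t_j$. Thus each position of the underlying term carries one label. A *labelled rule* has a label at every position of both sides, and its variables stand for bodies. It may change the labels at boundary positions.

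Let $\Lambda$ be a set of labels. A set $J$ of labelled terms has *finite index at $\Lambda$* if the terms with root label in $\Lambda$ fall into finitely many classes of the syntactic congruence of $J$. A position of a term, or of a side of a rule, is *$\Lambda$-exposed* if it is incident there with an occurrence whose other incident positions all have labels in $\Lambda$.

**Lemma 2.** Let $\mathcal S$ be a labelled system, $I$ and $U$ regular, and $J$ an invariant of $(I,\mathcal S,U)$ with finite index at $\Lambda$. Let $Z\notin\Lambda$ be a label. Suppose that in each rule every position of the right side labelled $Z$

- is $\Lambda$-exposed in the right side, or
- is a boundary position whose label on the left side lies in $\Lambda\cup\{Z\}$.

Then there is an invariant with finite index at $\Lambda\cup\{Z\}$. The same holds with left and right exchanged in the hypothesis.

*Proof.* The last assertion follows from the first, applied to $(U,\mathcal S^{-1},I)$ and the complement of $J$. We prove the first.

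*A preorder.* For two sets $L,M$ of labelled terms, or two sets of bodies, write $L\sqsubseteq M$ if $K[M]\subseteq J$ implies $K[L]\subseteq J$ for every context $K$. This preorder extends inclusion. Symbols and labels are monotone with respect to it, as one sees by changing one argument at a time. Put
$$M^\uparrow=\{t:\{t\}\sqsubseteq M\},\qquad Y^{-1}C=\{s:Y(s)\in C\}.$$
Then $L\sqsubseteq M$ if and only if $L\subseteq M^\uparrow$.

For a rule $l\to r$ and sets of bodies $M_x$, let $l[\bar M]$ and $r[\bar M]$ be the sets of instances with $x\in M_x$. By linearity, they are also obtained by evaluating $l$ and $r$ on sets. Since $J$ is closed under rewriting,
$$r[\bar M]\sqsubseteq l[\bar M].\tag{1}$$

*Finite families.* The family $\mathcal C$ of all sets $X(M)^\uparrow$ with $X\in\Lambda$ is finite, because $X(M)^\uparrow$ depends only on the syntactic classes met by $X(M)$. Let $\mathcal E_0$ consist of the sets $Y^{-1}C$ with $Y$ a label and $C\in\mathcal C$. Let $\mathcal E$ consist of $\mathcal E_0$, the classes of bodies in the syntactic congruence of $I$, and the sets
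$$f(X_1(M_1),\dots,X_n(M_n)),\tag{2}$$
$$\{s: f(X_1(M_1),\dots,Z(s),\dots,X_n(M_n))\sqsubseteq M_0\},\tag{3}$$
for all symbols $f$, labels $X_j$ and sets $M_j\in\mathcal E_0$. In (3), $Z(s)$ replaces one argument. The family $\mathcal D=\{Z(M)^\uparrow:M\in\mathcal E\}$ is finite.

*The new invariant.* Let $t$ be a labelled term with label $X_p$ at position $p$. A *certificate* for $t$ assigns a set of bodies $M_p$ to each position so that:

- (C1) $f(X_{p1}(M_{p1}),\dots,X_{pn}(M_{pn}))\sqsubseteq M_p$ if $f$ occurs at $p$;
- (C2) $X_p(M_p)\subseteq J$ at the root $p$;
- (C3) $Z(M_p)^\uparrow\in\mathcal D$ if $X_p=Z$.

Let $J'$ be the set of terms that have a certificate. By (C1), the body at $p$ lies in $M_p^\uparrow$, so $J'\subseteq J$ by (C2). For $t\in I$ we get a certificate by assigning to each position the syntactic class of its body with respect to $I$. So $I\subseteq J'$.

Let $t$ have root label $X\in\Lambda\cup\{Z\}$. Record $X$ and the family of sets $X(M)^\uparrow$, where $M$ is the root set of an assignment to $t$ satisfying (C1) and (C3). This family is contained in $\mathcal C\cup\mathcal D$, and the record determines for which contexts $K$ the term $K[t]$ has a certificate. Hence $J'$ has finite index at $\Lambda\cup\{Z\}$.

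*Closure under rewriting.* To *saturate* a position $p$ is to replace $M_p$ by $X_p^{-1}(X_p(M_p)^\uparrow)$. This enlarges $M_p$ without changing $X_p(M_p)^\uparrow$, so it preserves each of (C1)–(C3). If $X_p\in\Lambda$, the new set lies in $\mathcal E_0$.

Suppose that $t\in J'$ rewrites to $t'$ by a rule $l\to r$ whose sides have root labels $X$ and $Y$. Take a certificate of $t$ and saturate all positions. Let $M$ be the set at the root of the redex, and $M_x$ the set at the position of the variable $x$. By (1) and (C1),
$$r[\bar M]\sqsubseteq l[\bar M]\sqsubseteq X(M).$$
In $t'$, assign $M'=Y^{-1}(X(M)^\uparrow)$ to the root of $r$. Keep the sets at all other surviving positions. At an inner position of $r$, evaluate its body on the sets $M_x$. The displayed relation gives (C1) at the root of $r$. Since $Y(M')\sqsubseteq X(M)$, conditions (C1) and (C2) hold everywhere.

It remains to secure (C3) at each position $p$ of $r$ labelled $Z$. If $p$ is a boundary position labelled $Z$ on the left, then $Z(M_p)^\uparrow$ has not changed. If it is a boundary position with a label from $\Lambda$ on the left, its set lies in $\mathcal E_0$.

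Otherwise $p$ is exposed by some occurrence. Saturate the other positions incident with that occurrence, so that their sets lie in $\mathcal E_0$. There are two cases.

- The occurrence is at $p$. Replace $M_p$ by the corresponding set (2), which is $\sqsubseteq M_p$.
- The position $p$ is one of its arguments. Replace $M_p$ by the corresponding set (3), which contains $M_p$.

Either replacement preserves (C1) and (C2), establishes (C3) at $p$, and touches no other position labelled $Z$. After treating each such $p$ in turn we have a certificate for $t'$. ∎

*Proof of Theorem 1.* By Lemma 1, fix an abstraction $\approx$ for $H_k(\mathcal R)$ under which no alarm is used between neutral terms. For a refinement $\mathcal R'$, the inverse image of $\approx$ has the same property for $H_k(\mathcal R')$. So it suffices to prove completeness for $\mathcal R$. Let $(I,\mathcal R,U)$ be safe.

*Step 1: adding labels.* We define systems $\mathcal S_0,\dots,\mathcal S_{2k}$. The labels of $\mathcal S_m$ are the vectors of the first $m$ of the bits $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. The system $\mathcal S_0$ has only the empty label, and we identify it with $\mathcal R$.

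A position is *$i$-marked* if $\alpha_j=1$ or $\beta_j=1$ for some $j\le i$. It is *$i$-exposed* if it is exposed with respect to the $(i-1)$-marked labels.

To add $\alpha_i$ to a rule, choose it in all possible ways on the left side. On the right side, set it to $1$ exactly at

- the positions that are $i$-exposed in the right side, and
- the boundary positions that have $\alpha_i=1$ on the left.

The bit $\beta_i$ is added in the same way, with the two sides exchanged. Let $I_m$ and $U_m$ consist of all labellings of terms in $I$ and $U$.

*Step 2: changing the invariant.* We claim that $(I_m,\mathcal S_m,U_m)$ has an invariant $J_m$ with finite index at the non-zero labels. Take for $J_0$ the set of reachable terms.

Given $J_{m-1}$, take its inverse image under erasure of the last bit. This is an invariant for $\mathcal S_m$. It has finite index at the set $\Lambda$ of labels in which one of the first $m-1$ bits is $1$. By construction, Lemma 2 applies with $Z=(0,\dots,0,1)$, in its first form for odd $m$ and its second for even $m$. This gives $J_m$.

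Let $\mathit{Full}$ be the regular set of terms of $\mathcal S_{2k}$ whose labels are all non-zero. Then $J_{2k}\cap\mathit{Full}$ is regular. Indeed, all labelled terms outside $\mathit{Full}$ are syntactically equivalent for this set. Those in $\mathit{Full}$ fall into finitely many classes, since they do so for $J_{2k}$. The class of a body is determined by its root symbol and the classes of its arguments.

*Step 3: choosing an abstraction.* Give a position height $i-1$ if $i$ is least such that it is $i$-marked, and height $k$ if its label is zero. Where these heights are balanced, they turn a term $t$ of $\mathcal S_{2k}$ into a term $\tau(t)$ of $H_k(\mathcal R)$.

Let $A_i$ be the set of terms in which every $i$-exposed position has $\alpha_i=1$. Define $B_i$ likewise with $\beta_i$. Choose an abstraction $\equiv_{2k}$ that respects the following regular sets:

- all $A_i$ and $B_i$;
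- $\mathit{Full}$ and $J_{2k}\cap\mathit{Full}$;
- the inverse images under $\tau$ of the classes of $\approx$.

Going downwards, put $t\equiv_{m-1}t'$ if the extensions of $t$ by one more bit meet the same $\equiv_m$-classes as the extensions of $t'$. Relabelling preserves regularity, so each $\equiv_m$ is an abstraction.

By Proposition 1, it suffices to show that there is no $\equiv_0$-derivation from $I$ to $U$. Suppose that there is one.

*Step 4: lifting the derivation.* Add the bits one at a time. For $\alpha_i$, set it to $1$ throughout the first term and proceed forwards. Steps lift because the new bit is arbitrary on left sides. Jumps lift by the definition of the abstractions. For $\beta_i$, set it to $1$ throughout the last term and proceed backwards. The result is an $\equiv_{2k}$-derivation from $I_{2k}$ to $U_{2k}$ whose first and last terms have all heights $0$.

We show by induction on $i$ that

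- (i) all its terms lie in $A_i\cap B_i$, and
- (ii) a position surviving a step is $i$-marked before the step exactly when it is $i$-marked after it.

Statement (ii) is trivial for $i=0$. Assume it for $i-1$.

The first term lies in $A_i$, and jumps respect $A_i$. Consider a position that is $i$-exposed after a step. If it is exposed by an occurrence in the right side, the rule sets its $\alpha_i$. Otherwise it was exposed by the same occurrence before the step, by (ii) for $i-1$. Then its $\alpha_i$ was already $1$ and stays so. Thus all terms lie in $A_i$. The same argument backwards gives $B_i$.

For (ii), a surviving position with $\alpha_i=1$ keeps it. If it has $\beta_i=1$ before the step and not after, it is $i$-exposed in the left side, and so has $\alpha_i=1$ by (i). Hence marks persist forwards. By symmetry they persist backwards.

The heights are therefore preserved at surviving positions. They are also balanced. Suppose that the other positions at some occurrence incident with $p$ have maximum height $h$. If $h+2\le k$, then $p$ is $(h+2)$-exposed and has height at most $h+1$ by (i). If $h+2>k$, that bound is trivial.

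Consequently $\tau$ maps the lifted derivation to an $\approx$-derivation of $H_k(\mathcal R)$ between neutral terms. This uses no alarm, so no step produces a zero label. The first term is in $\mathit{Full}$ and jumps respect $\mathit{Full}$, so all terms are in $\mathit{Full}$.

Along this derivation both steps and jumps now preserve membership in $J_{2k}\cap\mathit{Full}$. The first term belongs to this set, and hence so does the last. But the last term lies in $U_{2k}$, a contradiction. ∎

**Corollary 1.** If a conservative system passes some test, that is, if some $T_k$ has a finite countermodel, then Problem 1 is decidable uniformly over all its refinements.

*Proof.* Search in parallel for an unsafe derivation and for a finite countermodel. ∎

### 3.4 The converse for string systems

**Theorem 2.** Let $\mathcal R$ be a string system with non-empty sides. Then FCM is hereditarily complete for $\mathcal R$ if and only if some $T_k(\mathcal R)$ has a finite countermodel.

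We use the following refinement $L(\mathcal R)$. Each letter gets a *charge* in $\{-1,0,1\}$. The rules are all charged versions of rules of $\mathcal R$ that do not increase the total charge. Those that decrease it are alarms. Constants and letters of charge $0$ are neutral. The alarm instance of $L(\mathcal R)$ is always safe, since lost charge is never regained. We show that FCM cannot prove this if depth is unbounded.

Draw a derivation as a connected plane graph $G$, with time running upwards. There is a vertex for each step, a bottom vertex producing the first word, and a top vertex consuming the last. Each letter is a rising edge from its producer to its consumer. A horizontal line between consecutive vertices shows one word of the derivation.

The faces of $G$ are the faces of the derivation, except that the two ends of the word share the unbounded face. The depth is the largest distance, in the dual graph, from a face to the set of outer faces.

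A *current* assigns an upward flow in $\{-1,0,1\}$ to each edge. It is conserved at every step and vanishes on the edges at the bottom and top vertices.

**Definition 5.** An *$N$-gate* consists of a simple closed polygonal curve and $N$ currents with disjoint supports. The curve avoids vertices and crosses edges transversally. It is made of a segment $y$ of a horizontal line through no vertex, and an arc $\gamma$, with common endpoints off $G$. Each current crosses $\gamma$ at least once, and always from the inside of the curve to the outside.

**Lemma 3.** If derivations of $\mathcal R$ have $N$-gates for arbitrarily large $N$, then the alarm instance of $L(\mathcal R)$ has no finite countermodel.

*Proof.* Take any abstraction and refine it to a monoid congruence $\equiv$ of finite index on charged words. Choose an $N$-gate with $N$ at least this index, and let $\delta_1,\dots,\delta_N$ be its currents. Put $c_j=\delta_1+\dots+\delta_j$ for $0\le j\le N$. Let $y_j$ be the factor read along $y$ with the charges $c_j$. There are $i<j$ with $y_i\equiv y_j$.

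Use the flow $c_j$ inside the curve and $c_i$ outside. It is conserved at vertices, and changes along an edge only where the edge crosses the curve. Every change on $\gamma$ is a sink of one unit, because $c_j-c_i$ flows outwards there. There is at least one sink, and none is on an edge at the bottom or top vertex.

Charge each edge not crossing $y$ with the value of the flow at any one of its points off the curve. For an edge crossing $y$, use the value just below $y$ before that time, and the value just above $y$ afterwards.

At each step, the charge consumed minus the charge produced is the number of sinks between its vertex and the chosen points of its edges. So every step follows a rule of $L(\mathcal R)$, and at least one is an alarm. The first and last words are neutral. At the time of $y$, the word changes from $uy_iv$ to $uy_jv$ or conversely, which is a jump. Now apply Lemma 1. ∎

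**Lemma 4.** For every $N\ge2$, each derivation of $\mathcal R$ of sufficiently large depth has an $N$-gate.

*Proof.* Let $w$ be large in terms of $N$, as required in the last part of the proof. Put $D_i=(2w+2)N^{w-i}$ for $0\le i\le w$.

*Nested cycles.* Let $e$ be a face at dual distance $d$ from the outer faces. For each $m<d$, take the edges lying between faces at distances $m$ and $m+1$ from $e$. They separate $e$ from the unbounded face in the dual, so they contain a cycle of $G$ enclosing $e$. This cycle avoids the bottom and top vertices.

Let $\Delta$ bound the degrees of the step vertices. Cycles whose indices differ by more than $\Delta$ are vertex-disjoint. So for large $d$ we obtain $D_0$ disjoint nested cycles around $e$. Number them from the outside, and let the *level* of a face be the number of these cycles enclosing it. Adjacent faces differ in level by at most one, and outer faces have level $0$.

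Fix a word in which $e$ is present. A *climb* from $a$ to $b>a$ is a sequence of consecutive positions of this word, read in either direction, whose levels start at $a$, end at $b$ and stay in $[a,b]$. Its *span* is $b-a$. Between the left end and $e$ there is a climb $Y_0$ of span $D_0$. Its positions belong to distinct faces.

*A climb without large drops gives a gate.* Suppose that in a climb from $a$ to $a+ND$ no position is $D$ or more levels below an earlier one. For $1\le j\le N$, let $S_j$ consist of

- all faces of level at least $a+jD$, and
- the faces of the climb from its first visit to level $a+jD$ onwards.

Every face in $S_j$ has level greater than $a+(j-1)D$. In particular, $S_j$ contains no outer face.

On each edge, let $\delta_j$ be the indicator of $S_j$ at the face on its right minus that at the face on its left. This is a current. If $i<j$, both faces of an edge in the support of $\delta_j$ have level at least $a+iD$, and so lie in $S_i$. Thus the supports are disjoint.

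Each $S_j$ meets the climb in a proper non-empty final segment. So each $\delta_j$ crosses the climb exactly once, all in the same direction. After a change of sign, this direction is upwards. Let $y$ follow the climb and let $\gamma$ run just above it. This is an $N$-gate.

*Repeated drops give large treewidth.* Suppose that $Y_i$ has span $D_i$, where $i<w$, and does not give a gate in this way. Then it has a drop of $D_{i+1}$ levels. Reading the drop backwards, we find a climb $Y_{i+1}$ of span $D_{i+1}$ inside $Y_i$, with the opposite direction. We may therefore assume that $Y_0\supset\dots\supset Y_w$ exist. Let $Y_w$ go from $a$ to $a+2w+2$.

Let $p_i$ be the part of $Y_i$ that precedes $Y_{i+1}$. It leads from the lowest level of $Y_i$ to a neighbour of the upper end of $Y_{i+1}$. Hence $p_0,\dots,p_{w-1}$ are disjoint dual paths, each of which crosses the cycles numbered $a+1,\dots,a+2w$.

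For $1\le j\le w$, let $F_j$ be the set of faces incident with a vertex of cycle $a+2j$. It is connected in the dual and meets every $p_i$. Its faces have level $a+2j-1$ or $a+2j$, so the sets $F_j$ are disjoint.

The sets $p_i\cup F_j$ are connected and pairwise intersecting. Fewer than $w$ faces miss some $p_i$ and some $F_j$. By (G1) and (G2), $G$ has treewidth at least $w-2$.

*A large wall gives a gate.* By (G3) and the choice of $w$, the graph $G$ contains a large subdivided wall avoiding the bottom and top vertices. A wall has an essentially unique embedding in the sphere. Passing to a subwall away from the point at infinity, we may assume that it is drawn as a grid in a bounded disc. Its rows and its columns are disjoint paths, each family numbered from $-2N$ to $2N$, and each row meets each column in a path. Rows need not be horizontal in our drawing.

Let $Q$ be the disc bounded by rows $\pm N$ and columns $\pm N$. Choose a generic point between rows $\pm1$ and between columns $\pm1$. Follow the horizontal line from it until it first leaves $Q$. Exchanging rows with columns and changing signs if necessary, assume that it leaves through column $N$.

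Let $Q'$ be the part of $Q$ between columns $1$ and $N$. Let $y$ run from just before the last crossing of column $1$ to just after the exit. Apart from its two short ends, $y$ lies in $Q'$. Join its endpoints by an arc $\gamma$ running just outside $Q'$, along column $1$, row $N$ and column $N$. Then $y\cup\gamma$ is a simple closed curve.

For $1\le j\le N$, take the cycle formed by columns $\pm j$ and rows $\pm(N+j)$. These cycles are disjoint. The arc $\gamma$ crosses the $j$-th exactly once, where column $j$ leaves $Q'$ at row $N$. Orient each cycle outwards at that crossing. Unit flows along these cycles complete an $N$-gate. ∎

*Proof of Theorem 2.* One direction is Theorem 1. For the other, let FCM be hereditarily complete for $\mathcal R$. The alarm instance of $L(\mathcal R)$ is safe, so it has a finite countermodel. By Lemmas 3 and 4, all derivations of $\mathcal R$ have depth less than some $k$. Then $T_k(\mathcal R)$ is a safe instance over a refinement of $\mathcal R$, so it too has a finite countermodel. ∎

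**Corollary 2.** Among string systems with non-empty sides, those for which FCM is hereditarily complete form a recursively enumerable class. It contains every refinement-closed class of such systems whose members, or whose members' inverses, preserve regularity.

*Proof.* Run a finite model finder on all tests in parallel. For the second claim, use as an invariant the reachable set, or the complement of the set of terms that reach $U$. ∎

## 4 Examples

### 4.1 Layered systems

A *port* is a pair $(f,j)$ with $0\le j\le n$, where $n$ is the arity of $f$. If $f$ occurs at $p$, then $p$ *carries* $(f,0)$, and $pj$ carries $(f,j)$ for $j\ge1$.

For a set $P$ of ports, the *$P$-anchored* positions of a rule form the least set that contains

- every position carrying a port from $P$;
- both copies of a boundary position, if it contains one;
- every position incident with an occurrence whose other incident positions it contains.

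**Definition 6.** A conservative system is *layered* if its ports can be partitioned into layers $P_1,\dots,P_n$, each of which is forward or backward. The layer $P_i$ is *forward* if every position of a right side that carries a port from $P_i$ either is $(P_1\cup\dots\cup P_{i-1})$-anchored, or is a boundary position carrying a port from $P_i$ on the left side. It is *backward* if this holds with the sides exchanged.

**Proposition 2.** FCM is hereditarily complete for every layered system.

*Proof.* Let $\Delta$ bound the number of positions in a rule, and put $k=n\Delta+1$. Call two terms of $H_k(\mathcal R)$ equivalent if the same symbols occur in them. Consider a derivation with such jumps between neutral terms. We show by induction on $i$ that all its heights at ports from $P_i$ are at most $i\Delta$.

Let $P_i$ be forward. The bound holds in the first term, and jumps introduce no new symbols. In a step, the positions anchored by earlier layers have height at most $(i-1)\Delta+\Delta$, by balance and the induction hypothesis. Every other new port from $P_i$ inherits its height from a port in $P_i$ on the left side. For a backward layer, argue from the last term instead.

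So no alarm is used, and Lemma 1 and Theorem 1 apply. ∎

### 4.2 Particular classes

**Example 1.** Ground systems are layered, with a single forward layer. So are conservative systems whose right sides have the form $f(x_1,\dots,x_n)$. The inverses of the latter, which are context-free, have a single backward layer.

**Example 2.** Order the letters of a string system linearly, and call each letter forward or backward. Suppose that the greatest letter of each rule occurs only on the left if it is forward, and only on the right if it is backward. Make a layer of the two ports of each letter, in decreasing order, and a last layer for the constants. One anchored position anchors a whole string rule, so the system is layered.

With all letters forward, these are the deleting systems of [11] with non-empty sides. With all letters backward they are their inverses. Proposition 2 allows any mixture. For the system $\mathcal R_1$ of the introduction, let $c$ and $a$ be the two greatest letters, with $c$ forward and $a$ backward. This proves the claim made there.

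**Example 3.** The rule $ab\to ba$ sorts $a^nb^n$ by a derivation whose steps form an $n\times n$ grid. Depth is therefore unbounded. By Lemmas 3 and 4, FCM cannot prove the conservation law for the charged version of this rule.

## 5 Related work

The closest earlier completeness results are of three kinds.

The first kind is relative. It converts between finite models and regular invariants [12, 14], or shows that tree automata completion [7] can find a regular approximation when one exists [8]. Theorems 1 and 2 concern when the invariant exists.

The second kind rests on a well-quasi-order, as for lossy channel systems [13] and regular separability of well-structured systems [5]. We assume no such order.

The third kind shows that a system or its inverse preserves regularity. Examples are the finite path overlapping [21], bottom-up [6], deleting [11] and match-bounded [9] systems. Some of these classes admit non-linear or erasing rules, which we exclude. Each works in one direction of time. Theorem 1 allows the direction to vary with the position and to alternate. For strings with non-empty sides, Theorem 2 shows that no further refinement-closed class has regular invariants for all its safe instances.

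Several ingredients are borrowed. The sets $M^\uparrow$ are a tree version of Conway's factors [4]. The bits $\alpha_i$ and $\beta_i$ are history and prophecy variables in the sense of Abadi and Lamport [1]. Bounding height annotations in order to reuse automaton states is the idea behind match-bounds [9, 11]. For strings, depth is a variant of outerplanarity [2]. Bounded treewidth of computation graphs is a known source of decidability [16], but it does not supply regular invariants, as $\mathcal R_2$ illustrates. The parallel search in Corollary 1 was used by Pachl for recognizable invariants of communicating machines [17].

Two questions remain open. For strings, hereditary completeness implies bounded depth, and it follows from a bound on depth *that FCM can prove*. We do not know whether every true bound has such a proof. We also do not know which notion of depth makes the test necessary for terms, since Lemma 4 relies on planarity.

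## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theoret. Comput. Sci.* 82, 1991.
2. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
3. V. Bouchitté, F. Mazoit, I. Todinca. Chordal embeddings of planar graphs. *Discrete Math.* 273, 2003.
4. J. H. Conway. *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.
5. W. Czerwiński, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar, P. Saivasan. Regular separability of well structured transition systems. CONCUR 2018.
6. I. Durand, G. Sénizergues. Bottom-up rewriting is inverse recognizability preserving. RTA 2007.
7. G. Feuillade, T. Genet, V. Viet Triem Tong. Reachability analysis over term rewriting systems. *J. Automated Reasoning* 33, 2004.
8. T. Genet. Completeness of tree automata completion. FSCD 2018.
9. A. Geser, D. Hofbauer, J. Waldmann. Match-bounded string rewriting systems. *AAECC* 15, 2004.
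10. J. Goubault-Larrecq. Finite models for formal security proofs. *J. Computer Security* 18, 2010.
11. D. Hofbauer, J. Waldmann. Deleting string rewriting systems preserve regularity. *Theoret. Comput. Sci.* 327, 2004.
12. Y. Kostyukov, D. Mordvinov, G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. PLDI 2021.
13. A. Lisitsa. Reachability as derivability, finite countermodels and verification. ATVA 2010.
14. A. Lisitsa. First-order finite satisfiability vs tree automata in safety verification. arXiv:1107.0349, 2011.
15. A. Lisitsa. Finite countermodels for safety verification of parameterized tree systems. arXiv:1107.5142, 2011.
16. P. Madhusudan, G. Parlato. The tree width of auxiliary storage. POPL 2011.
17. J. Pachl. Reachability problems for communicating finite state machines. arXiv:cs/0306121.
18. N. Robertson, P. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory B* 41, 1986.
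19. P. Selinger. Models for an adversary-centric protocol logic. *ENTCS* 55, 2001.
20. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.
21. T. Takai, Y. Kaji, H. Seki. Right-linear finite path overlapping term rewriting systems effectively preserve recognizability. RTA 2000.
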